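# Sentiment Equilibria and the Limits of Long Autoregressions in Linear Environments with Hidden State Variables and Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stationary linear Gaussian economies in which privately informed agents learn from variables that their forecasts move. Suppose that the variables being forecast obey a monotonicity condition and that signals are noisy in one of three stated ways. Then a rational expectations equilibrium exists, however strongly forecasts feed back into signals, provided that agents may also condition on private extrinsic signals, or sentiments. When signals carry both aggregate and idiosyncratic noise, lengthening agents' regressions while slowly removing shrinkage leads only to equilibria of this kind. Sentiments cannot be dispensed with. In a model solved by a conformal map, the equilibrium is unique and has sentiments beyond an exact threshold. No stationary linear outcome without them is then even approximately rational.

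## I. Introduction

This paper asks whether economies in which agents forecast the forecasts of others have stationary rational expectations equilibria, and whether long autoregressions find them. The models are linear and Gaussian. Agents see different noisy signals, and the signals depend on everyone's forecasts.

Marcet and Sargent (1989) made such models computable by having agents fit autoregressions of fixed order. For Townsend's (1983) model they observed that no finite order is long enough (their n. 11), and they expected to recover the full equilibrium by sending the order to infinity (their n. 7). That program needs an equilibrium to exist and the approximations to reach it. Later work has solved particular models, shown that others have no finite state representation, and supplied numerical methods.¹ We know of no existence theorem for a general class of these economies that leaves the strength of the feedback from forecasts to signals unrestricted.

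The difficulty is that, as regressions lengthen, part of the economy's response to a shock can move to ever longer lags without becoming smaller. In the limit, this part is independent of the fundamental shocks at every date. It has become a sunspot, of which each agent has a private signal.

We show that admitting such sentiments yields a general existence theorem.² Its hypotheses are a monotonicity condition and a condition on the noise in the signals. We also show that sentiments are needed. On an open set of economies, every stationary linear equilibrium has them, although each of these economies would have a unique equilibrium if information were exogenous.

Section II sets out the class of models and states propositions on existence and on long regressions. Section III applies the existence result to Townsend's model and two others. Section IV solves a model in which sentiments are unavoidable, and Section V notes what remains open. Proofs are in the Appendix.

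> ¹ Sargent (1991) computed equilibria with ARMA perceptions. Kasa (2000) and Pearlman and Sargent (2005) solved versions of Townsend's model in which prices reveal others' information. Futia (1981), Rondina and Walker (2021), and Huo and Pedroni (2023) studied special structures in which endogenous signals may be noninvertible. Makarov and Rytchkov (2012), Chahrour and Jurado (2024), and Huo and Takayama (2025) proved that the state can be infinite-dimensional. General formulations are given by Han, Tan, and Wu (2022), who develop a solution method; by Adams (2021), who works with a regularity condition on the information feedback; and, for finite-horizon games, by Babichenko (2026).
>
> ² The concept combines Aumann's (1974) correlating device with the sentiments of Benhabib, Wang, and Wen (2015) and Acharya, Benhabib, and Huo (2021), where sentiments produce additional equilibria. Duffie et al. (1994) used public sunspots to obtain ergodic Markov equilibria. Chahrour and Gaballo (2015) obtained sentiments as limits of vanishing common shocks, and our proof also uses a vanishing shock.

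## II. The Model and an Existence Proposition

There are finitely many types $j$, each a continuum of agents. Agent $i$ of type $j$ observes a vector $z_{it}$ and forms a forecast $a_{it}$ of a vector $y_{it}$. The vector $\bar a_t$ stacks the types' average forecasts, and a superscript $j$ selects the block of type $j$. After the other endogenous variables have been solved out, the economy is

$$z_t=H(L)\epsilon_t+F(L)\bar a_t,\qquad y_t=G(L)\epsilon_t+B(L)\bar a_t, \tag{1}$$

$$z_{it}=e_jz_t+N_j(L)\eta_{it},\qquad y_{it}=y_t^j+M_j(L)\eta_{it}. \tag{2}$$

Here $e_j$ is a selector matrix. The aggregate shocks $\epsilon_t$ and the idiosyncratic shocks $\eta_{it}$ are independent standard Gaussian vector white noises, called *fundamentals*. Each filter $A(L)=\sum_kA_kL^k$ in (1)–(2) has real coefficients with $\sum_k|k||A_k|<\infty$. The filters $H,F,N_j$ contain no leads. The filters $G,B,M_j$ may contain leads, so the targets can be present values.

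We regard a filter as a function of a complex variable $\zeta$ and write $\langle A,C\rangle=\sum_k\operatorname{tr}A_kC_k'$. The space of square-summable filters without leads is $\mathcal H^2$.

**ASSUMPTION 1.** For some $c\in(0,1]$, $\;I-\tfrac12(B+B^*)\ge cI$ on the unit circle.

This holds if $B$ is a contraction, and also if forecasts are strategic substitutes of any strength. When signals are exogenous ($F=0$), it gives a unique equilibrium by the Lax–Milgram theorem.

**ASSUMPTION 2.** At least one of the following holds.

a) *Private noise.* Each $N_jN_j^*$ is positive definite on the unit circle.

b) *Lagged feedback.* $HH^*$ is positive definite on the unit circle, and $F(0)=0$.

c) *One current price.* $HH^*$ is positive definite on the unit circle, all $M_j$ vanish, and only the first row $F_1$ of $F$ is nonzero. The first signal has no idiosyncratic error, while each type's errors in its other signals have a positive definite spectral density. Finally,

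$$\langle G+(B-I)X,X\rangle<0\quad\text{for every }X\in\mathcal H^2\text{ with }H_1+F_1X=0. \tag{3}$$

Condition (3) says that forecasts that held the price constant would be overreactions. None of the three cases bounds the size of $F$.

An *outcome* is a specification

$$\bar a_t=X(L)\epsilon_t+s_t,\qquad a_{it}=\bar a_t^j+Y_j(L)\eta_{it}+\xi_{it},$$

with $X,Y_j\in\mathcal H^2$. The aggregate sentiment $s$ and the individual sentiments $\xi_i$ are zero-mean stationary Gaussian processes, independent of one another and of the fundamentals. Idiosyncratic terms are identically distributed within a type and average to zero. Write $u_{it}=y_{it}-a_{it}$ for the forecast error and $z_i^t$ for the history of $z_i$ through $t$.

**DEFINITION.** An outcome is a *sentiment equilibrium* if there are signals $r_{it}$ such that $(s,\xi_i,r_i)$ is stationary, Gaussian, and independent of all fundamentals, and

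$$a_{it}=E[y_{it}\mid z_i^t,r_i^t]=E[y_{it}\mid z_i^t,r_i^\infty]. \tag{4}$$

It is a *fundamental equilibrium* if in addition $s=0$ and all $\xi_i=0$.

In a fundamental equilibrium $r_i$ can be dropped, which gives the usual concept. In any case $r_i$ by itself says nothing about any fundamental. The second equality in (4) requires that an agent would not revise his forecast if shown the whole path of $r_i$ in advance.

**PROPOSITION 1.** Under assumptions 1 and 2, a sentiment equilibrium exists.

Now suppose that agents use rules $a_{it}=\beta_j(L)z_{it}$, where $\beta_j$ is a polynomial of degree at most $n$. Let $\beta$ have block rows $\beta_je_j$. Call $\beta$ *stable* if $\det(I-\beta F)$ has no zero in the closed unit disk. A stable $\beta$ generates the outcome

$$X=(I-\beta F)^{-1}\beta H,\qquad Y_j=\beta_jN_j, \tag{5}$$

with no sentiments. It is an *$n$-lag equilibrium with shrinkage $\gamma\ge0$* if

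$$E\,u_{it}z_{i,t-k}'=\rho_k\beta_{jk},\qquad \rho_k=\gamma(k+1)^2,\qquad k=0,\dots,n. \tag{6}$$

For $\gamma=0$ these are the least-squares normal equations, and $\beta$ is a fixed point of a map from perceived to optimal regressions of the kind that Marcet and Sargent call $S$.³ For $\gamma>0$ distant lags are shrunk toward zero, as in Doan, Litterman, and Sims (1984).

Say that a sequence of outcomes *converges to* $(X,Y,s)$ if the impulse responses converge lag by lag to $X$ and $Y_j$, and the autocovariances of $\bar a$ converge to those of $X(L)\epsilon_t+s_t$, with $s$ independent of $\epsilon$.

**PROPOSITION 2.** Let assumptions 1 and 2a hold, and let $HH^*$ be positive definite on the unit circle.

i) An $n$-lag equilibrium exists for every $n$ and every $\gamma\ge0$.

ii) Every sequence of such equilibria has a convergent subsequence, along which
$$E|s_t|^2=\lim_{K\to\infty}\lim_{n\to\infty}\sum_{k>K}|X^n_k|^2 .$$

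iii) If $\gamma_n\to0$ and $n^2\gamma_n\to\infty$, every limit $(X,Y,s)$ is part of a sentiment equilibrium.

iv) If $\gamma_n=0$ and $n\to\infty$, every limit either has $s\neq0$ or is a fundamental equilibrium.

Statement ii identifies sentiment with the effect of shocks in the remote past. Statement iii says that this effect is rational in the limit, although nobody in the approximating economies observes a sunspot. Statement iv says that with ordinary least squares, lengthening the regressions can fail to deliver a fundamental equilibrium only by creating extrinsic fluctuations.

> ³ As in their general framework, the target need not be among the conditioning variables. We regress the target directly on the lags, whereas their application iterates a one-step regression.

## III. Townsend's Model and Two Others

After a choice of units, Marcet and Sargent's version of Townsend's model is, for industries $j=a,b$,

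$$p_{jt}=\theta_t+\epsilon_{jt}-AK_{jt},\qquad K_{j,t+1}=K_{jt}+d^{-1}\bar E_{jt}\sum_{k\ge1}b^kp_{j,t+k}-d^{-1}w_{jt}.$$

Here $A,d>0$, $0<b<1$, $\theta_t$ is a stationary first-order autoregression, and $\epsilon_{jt},w_{jt}$ are independent white noises with positive variances. Firms in industry $j$ observe the histories of $K_j$ and of both prices, and $\bar E_{jt}$ is their average expectation.

Let $\lambda\in(0,1)$ solve $\lambda^{-1}+b\lambda=1+b+Ab/d$, and take as the target

$$y^j_t=d^{-1}\sum_{k\ge1}b^kp_{j,t+k}+(1-\lambda)K_{jt}.$$

Because $K_{jt}$ is observed, $K_{j,t+1}=\lambda K_{jt}+\bar a^j_t-d^{-1}w_{jt}$. The model therefore has the form (1)–(2), with $z_t=(K_{at},K_{bt},p_{at},p_{bt})'$ and $F(0)=0$. The four white noises make $HH^*$ positive definite. The factorization

$$(1-\zeta)(1-b/\zeta)+Ab/d=\lambda^{-1}(1-\lambda\zeta)(1-b\lambda/\zeta)$$

gives $B=-(\lambda^{-1}-1)(1-b/\zeta)^{-1}I$, whose real part is negative on the circle. Assumptions 1 and 2b hold, so a sentiment equilibrium exists at all these parameter values.

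Case c covers two other standard settings. In both, $\theta_t$ is a stationary first-order autoregression, agents privately see $\theta_t$ plus idiosyncratic white noise, and $\nu_t$ is an independent aggregate white noise. The first is an asset market in the style of Singleton (1987), with observed price $p_t=b\bar E_tp_{t+1}-\theta_t-\nu_t$ and $0<b<1$. There the left side of (3) is $-\operatorname{var}(\theta_t+\nu_t)$. The second is a beauty contest with target $\theta_t+\alpha\bar a_t$, $\alpha<1$, and public signal $\bar a_t+\nu_t$. There it is $-(1-\alpha)\operatorname{var}\nu_t$.

## IV. A Model with Unavoidable Sentiments

Let aggregate sales be $z_t$. Each firm sees its own sales, estimates the current demand shock, and places orders that add to next period's sales:

$$z_t=\epsilon_t+\kappa\bar a_{t-1},\qquad z_{it}=z_t+\sigma\eta_{it},\qquad y_{it}=\epsilon_t, \tag{7}$$

where $\kappa,\sigma>0$. The target is exogenous, so $B=0$, and propositions 1 and 2 both apply.

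For complex $w$ and $\ell>0$, define

$$W(w)=\sigma^2|w|^2+\left|\frac{w}{1-w}\right|^2,\qquad \Omega_\ell=\{w:W(w)<\ell\}\setminus[1,\infty).$$

The set $\Omega_\ell$ is a bounded simply connected domain. Let $g_\ell$ be the conformal map of the unit disk onto $\Omega_\ell$ with $g_\ell(0)=0$ and $R(\ell)\equiv g_\ell'(0)>0$. Put

$$\ell^*=(1+\sigma^{2/3})^3,\qquad \kappa^*=\ell^*/R(\ell^*).$$

**PROPOSITION 3.** Consider the economy (7).

i) There is exactly one sentiment equilibrium outcome, up to equality in distribution. Let $\ell$ be the unique solution of $\ell=\kappa R(\ell)$, and let $g=g_\ell$. The impulse responses and the spectral densities of $s$ and $\xi_i$ are

$$X=\frac{g}{\kappa\zeta(1-g)},\qquad Y=\frac{\sigma g}{\kappa\zeta},\qquad S=\frac{\ell-W(g)}{\kappa^2g},\qquad S_\xi=(g-1)S. \tag{8}$$

ii) The threshold satisfies $1<\kappa^*\le(1+\sigma^{2/3})^4$. If $\kappa\le\kappa^*$, the equilibrium is fundamental. If $\kappa>\kappa^*$, then $S$ is continuous, is not identically zero, and vanishes near frequencies $0$ and $\pi$.

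iii) If $\kappa>\kappa^*$, there is $\delta_0>0$ such that every outcome with $s=\xi_i=0$ satisfies
$$E\big(a_{it}-E[\epsilon_t\mid z_i^t]\big)^2\ge\delta_0 .$$

iv) If $\kappa>\kappa^*$, there is no fundamental equilibrium in any economy of the same dimensions whose filters are uniformly close enough on the unit circle to those of (7).

The function $g$ is the gain around the loop from sales to forecasts and back to sales. Above the threshold, $g$ is real and exceeds one on a set of intermediate frequencies. At those frequencies, firms that took a wave of sentiment for news would amplify it. They use their private signals of sentiment to lean against the wave, which brings the net gain to exactly one. Thus serially independent fundamentals force extrinsic cycles.

By statement i and proposition 2, the whole sequence of $n$-lag equilibria converges to (8) when $\gamma_n\to0$ and $n^2\gamma_n\to\infty$. Below the threshold, this is the result that Marcet and Sargent anticipated. Above it, statement iii shows that every stable linear rule, whether a long autoregression or an ARMA rule, stays a fixed distance from the optimal forecast in the economy that it generates. Statement iv shows that the failure is robust.⁴

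> ⁴ With $\sigma=0$ and $\kappa>1$, fully informed firms would make sales a noninvertible moving average. This is the source of nonexistence pointed out by Futia (1981). Proposition 3 shows that noise in the signal does not remove the problem, and it identifies the equilibrium that arises instead.

## V. Extensions

Three questions remain open. First, we have not determined whether sentiments are active in the models of Section III. Thus Marcet and Sargent's n. 7 is shown to fail as a general principle but is not decided for their own model. Second, assumption 2 does not cover several current prices observed without private noise. Third, we have characterized the rest points of least-squares learning and their limits, but not their stability in real time. The solution (8) provides an exact benchmark for studying that question.

## Appendix

### A. Preliminaries

An integral sign without limits denotes the average over the unit circle, and $|\cdot|$ is the Frobenius norm. Constants $C$ depend only on the economy. The cross-spectral measure of processes $x$ and $u$ has Fourier coefficients $E\,x_{t+h}u_t'$.

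We use the following facts about Hardy spaces (Duren 1970).

- A measure whose negative Fourier coefficients vanish has a density in $\mathcal H^1$ (F. and M. Riesz).
- For bounded analytic $f$ with $f(0)\neq0$, $\int\log|f|\ge\log|f(0)|+\sum\log(1/|\zeta_k|)$, the sum being over the zeros of $f$ (Jensen).
- A function $f$ is *outer* if $\int\log|f|=\log|f(0)|>-\infty$. It is outer if $f$ and $1/f$ both lie in $\mathcal H^2$.
- Every bounded modulus with integrable logarithm is the boundary modulus of a bounded outer function.

For an outcome, let $V=\sum_jE|a_{it}|^2$, where $i$ represents type $j$. The four components of $a_{it}$ are independent, so assumption 1 gives

$$\begin{aligned}\sum_jE\,u_{it}'a_{it}&=\langle G+(B-I)X,X\rangle+E\,s_t'[B(L)-I]s_t+\sum_j\big(\langle M_j-Y_j,Y_j\rangle-E|\xi_{it}|^2\big)\\&\le C\sqrt V-cV.\end{aligned} \tag{A1}$$

A sequence of outcomes with bounded $V$ has a convergent subsequence. Indeed, a diagonal argument makes all covariances of $(\epsilon,\eta_i,\bar a,a_i)$ converge to those of a stationary Gaussian process. In that process $s=\bar a-X(L)\epsilon$ is orthogonal to $\epsilon$ at all leads and lags, and $\xi_i$ is obtained in the same way from $a_i-\bar a^j$. Covariances involving $z_i$ and $y_i$ also converge, since the filters in (1)–(2) are absolutely summable.

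### B. A Limit Lemma

**LEMMA 1.** Let outcomes indexed by $n$ have bounded $V$ and converge to $(X,Y,s)$. Suppose that for each type there are bounded analytic $\beta_j^n$ with real coefficients, and autocovariance functions $\Gamma_j^n$, such that

(L1) $\sup_n\int(\log^+|\beta^n_j|)^2<\infty$;

(L2) $[X^{n,j},\,Y_j^n]-\beta_j^n[e_j(H+FX^n),\,N_j]\to0$ at each point of the open disk;

(L3) $E\,z^n_{i,t+h}u^{n\prime}_{it}\to0$ for each $h\le0$;

(L4) $E\big(a^n_{i,t+h}-\sum_{0\le k<h}\beta^n_{jk}z^n_{i,t+h-k}\big)u^{n\prime}_{it}-\Gamma^n_j(h)\to0$ for each integer $h$.

Then $(X,Y,s)$ is part of a sentiment equilibrium.

*Proof.* We pass to subsequences freely.

*Step 1: the limiting rule.* By (L1), $\log^+|\beta_j^n|$ converges weakly in $L^2$ to some $\psi\ge0$. By subharmonicity, $\log|\beta_j^n|$ is bounded in the disk by the Poisson integral of $\log^+|\beta_j^n|$. Hence $\beta_j^n$ converges locally uniformly to an analytic $\beta_j$, and $\log|\beta_j|$ is bounded by the Poisson integral of $\psi$. Let $m$ be the outer function with $|m|=e^{-\psi}$ and $m(0)>0$. It has real coefficients, and $|m|\le1$ and $|m\beta_j|\le1$ in the disk.

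*Step 2: the limiting outcome.* Condition (L4) at $h=0$ bounds $\Gamma^n_j(0)$, so $\Gamma_j^n$ converges to an autocovariance function $\Gamma_j$. Take the limiting outcome from part A and add to each $\xi_i$ an independent Gaussian process with autocovariance $\Gamma_j$. This does not change $z_i$, $y_i$, or the covariances of $z_i$ with $u_i$. It subtracts $\Gamma_j(h)$ from $E\,a_{i,t+h}u_{it}'$. The resulting outcome satisfies

$$E\,z_{i,t+h}u_{it}'=0\quad(h\le0),\qquad E\,a_{i,t+h}u_{it}'=\sum_{0\le k<h}\beta_{jk}E\,z_{i,t+h-k}u_{it}'\quad(\text{all }h).$$

By the Riesz theorem, the two cross-spectral measures have densities $P_{zu},P_{au}\in\mathcal H^1$. The second identity says that $P_{au}=\beta_jP_{zu}$ in the disk.

*Step 3: spectral densities.* Let $\mu$ and $\mu_j$ be the singular parts of the spectral measures of $s$ and $\xi_i$. The cross-spectral measure of $a_i$ and $u_i$ has no singular part, so

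$$\operatorname{tr}[d\mu\,(B-I)^*]-\sum_j\operatorname{tr}d\mu_j=0 .$$

Taking real parts and using assumption 1 gives $\mu=\mu_j=0$. All the processes therefore have spectral densities. A bounded analytic filter can be applied to such a process. The result lies in the closed span of current and past values, because the filter's Fejér means converge boundedly almost everywhere.

*Step 4: the signal.* Define

$$r_{it}=m(L)a_{it}-(m\beta_j)(L)z_{it}.$$

By (L2), the responses of $r_i$ to $\epsilon$ and $\eta_i$ are $\mathcal H^2$ functions that vanish in the disk. So $r_i$ is a filter of $(s,\xi_i)$ alone. Its cross-spectral density with $u_i$ is $mP_{au}-m\beta_jP_{zu}=0$. Thus $u_{it}$ is orthogonal to $z_i^t$ and to $r_i^\infty$.

It remains to show that $a_{it}$ lies in the closed span of $(z_i^t,r_i^t)$. Current and past values of $m(L)a_{it}$ do. Let $m_k$ be the outer function with $|m_k|=\min(k,1/|m|)$ and $m_k(0)>0$. Then $|m_km|\le1$ and $(m_km)(0)\to1$, so $m_km\to1$ in measure. By dominated convergence, $m_k(L)m(L)a_{it}\to a_{it}$ in mean square. Since all variables are jointly Gaussian, (4) follows. ∎

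### C. Proof of Proposition 1

Fix $n\ge1$ and put $\gamma=\delta=1/n$. We solve (6) in an economy with a small auxiliary shock and then apply lemma 1.

*Step 1: a set of rules.* For $\beta$ of degree at most $n$ and $\tau\ge0$, put

$$D_\tau=I-\beta F+\tau(I-B).$$

Let $\mathcal U$ be the set of $\beta$ for which $D_\tau(\zeta)$ is invertible for all $\tau\ge0$ and $|\zeta|=1$. By assumption 1, $0\in\mathcal U$, and $D_\tau^{-1}=O(1/\tau)$ for large $\tau$, uniformly over bounded sets of $\beta$. Hence $\mathcal U$ is open.

Let $\beta\in\mathcal U$ and $\Delta=\det(I-\beta F)$. On the circle, neither $I-B$ nor $(I-B)^{-1}(I-\beta F)$ has an eigenvalue in $(-\infty,0]$. The sum of the traces of their principal logarithms is a continuous logarithm of $\Delta$. Its imaginary part is bounded by a constant that depends only on the dimension. By the argument principle, $\beta$ is stable.

Moreover, the analytic function $\log[\Delta/\Delta(0)]$ vanishes at the origin, and its imaginary part has bounded oscillation on the circle. Its real and imaginary parts have mean zero and equal $L^2$ norms, so

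$$\int\big|\log[\Delta/\Delta(0)]\big|^2\le C. \tag{A2}$$

*Step 2: the auxiliary shock.* To $\beta\in\mathcal U$ assign the outcome with responses (5), with $\xi_i=0$, and with $s$ of spectral density

$$S=\delta\int_0^\infty D_\tau^{-1}(D_\tau^{-1})^*e^{-\tau}d\tau .$$

Its second moments are continuous on $\mathcal U$. In this outcome $a_{it}=\beta_j(L)z_{it}+q_t^j$, where $q=(I-\beta F)(L)s$.

Since $(I-\beta F)D_\tau^{-1}=I-\tau(I-B)D_\tau^{-1}$, the cross-spectral density of $q$ with the stacked forecast errors is $(I-\beta F)S(B-I)^*=\Pi+\Pi_0$, where

$$\Pi=\delta\int_0^\infty\tau(I-B)D_\tau^{-1}(D_\tau^{-1})^*(I-B)^*e^{-\tau}d\tau,\qquad \Pi_0=-\delta\int_0^\infty(D_\tau^{-1})^*(I-B)^*e^{-\tau}d\tau .$$

By inspection and the Cauchy–Schwarz inequality,

$$\Pi\ge0,\qquad\int|\Pi_0|\le C\sqrt{\delta V}. \tag{A3}$$

*Step 3: a fixed point.* Suppose that $\beta\in\mathcal U$ and $\alpha\ge0$ satisfy

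$$E\,u_{it}z_{i,t-k}'=(\rho_k+\alpha)\beta_{jk}\quad\text{for all }j\text{ and }0\le k\le n. \tag{A4}$$

Take inner products with $\beta_{jk}$, sum, and use (A3):

$$\sum_jE\,u_{it}'a_{it}\ge\sum_{j,k}\rho_k|\beta_{jk}|^2-C\sqrt{\delta V}. \tag{A5}$$

Together with (A1), this gives, uniformly in $n$ and $\alpha$,

$$V+\sum_{j,k}\rho_k|\beta_{jk}|^2\le C. \tag{A6}$$

For fixed $n$, the solutions of (A4) are therefore bounded. They cannot accumulate at a point $\beta^\circ\notin\mathcal U$. At such a point $D_\tau(\zeta)$ is singular for some $(\tau_0,\zeta_0)$. Since it is locally Lipschitz in $(\tau,\zeta)$, $|D_\tau(\zeta)^{-1}|^2$ is at least a constant times the inverse squared distance to $(\tau_0,\zeta_0)$. That function is not integrable in two dimensions, even over a half-neighborhood. Fatou's lemma would give $E|s_t|^2\to\infty$, contrary to (A6).

Thus $0$ and all solutions of (A4) lie in a bounded open set $\mathcal O$ whose closure is in $\mathcal U$. Let $\Psi(\beta)$ be the left side of (6) minus the right side. The homotopy $\vartheta\Psi(\beta)-(1-\vartheta)\beta$, $0\le\vartheta\le1$, has no zero on the boundary of $\mathcal O$. So $\Psi$ has Brouwer degree $\pm1$ and has a zero $\beta^n\in\mathcal U$.

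*Step 4: condition (L1).* In case a, (A6) bounds $\beta_j^nN_j$ in $L^2$, and hence bounds $\beta_j^n$ in $L^2$.

In cases b and c, drop the index $n$ and put $Q=(I-\beta F)^{-1}\beta$. Since $X=QH$ and $HH^*$ is positive definite, $Q$ is bounded in $L^2$. Also $I+FQ=(I-F\beta)^{-1}$ has determinant $1/\Delta$, so

$$\beta=Q(I+FQ)^{-1}=\Delta\,Q\operatorname{adj}(I+FQ).$$

By (A2), condition (L1) follows if $|\Delta(0)|$ is bounded in $n$. In case b, $\Delta(0)=1$.

In case c, suppose that $|\Delta(0)|\to\infty$ along a subsequence. By (A2), $1/\Delta\to0$ at each point of the disk. Let $\beta^{(1)}$ be the first column of $\beta$, let $\beta^{(2)}$ be the other columns, and let $H^{(2)}$ be the corresponding rows of $H$. Then $\Delta=1-F_1\beta^{(1)}$ and

$$H_1+F_1X=(H_1+F_1\beta^{(2)}H^{(2)})/\Delta .$$

As in case a, $\beta^{(2)}$ is bounded in $\mathcal H^2$. A weak limit $X^\infty$ of the $X^n$ therefore satisfies $H_1+F_1X^\infty=0$.

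Since $M_j=0$, (A1) and (A5) give $\liminf\langle G+(B-I)X^n,X^n\rangle\ge0$. This functional is continuous and concave, hence weakly upper semicontinuous. It is therefore nonnegative at $X^\infty$, which contradicts (3).

*Step 5: the other conditions.* Condition (L2) holds exactly. By (L1), the $\beta_j^n$ are locally bounded in the disk, so each coefficient $\beta^n_{jk}$ is bounded in $n$. Since $\rho_k\to0$ for fixed $k$, (6) gives (L3).

For (L4), drop the indices $n$ and $j$ on the coefficients. The covariance in question is

$$E\,q^j_{t+h}u_{it}'+\sum_{k=\max(h,0)}^n\beta_kE\,z_{i,t-(k-h)}u_{it}' .$$

By (A3), the first term is $o(1)$ plus the autocovariance function whose spectral density is the $j$th diagonal block of $\Pi$. In the sum, at most $|h|$ terms have $k-h>n$. They tend to zero, because (A6) gives $|\beta_k|^2\le C/[\gamma(k+1)^2]$ and $n^2\gamma\to\infty$.

Put $\tilde\beta_k=\sqrt{\rho_k}\,\beta_k$ for $0\le k\le n$, and $\tilde\beta_k=0$ otherwise. By (6), the other terms add up to

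$$\sum_{k\ge0}\tilde\beta_k\tilde\beta_{k-h}'-h\sum_{k\ge0}\frac{\tilde\beta_k\tilde\beta_{k-h}'}{k+1}.$$

The first sum is the autocovariance function of a moving average. The second tends to zero, since $\sum_k|\tilde\beta_k|^2\le C$ and each $\tilde\beta_k\to0$. This proves (L4), and lemma 1 applies along a convergent subsequence. ∎

### D. Proof of Proposition 2

For statement i, repeat step 3 of part C with $s=0$ and with $\mathcal U$ replaced by the open set of stable rules. Inequality (A6) holds, and assumption 2a bounds $\beta$ in $\mathcal H^2$ even when $\gamma=0$.

If a limit of stable rules is not stable, Hurwitz's theorem shows that its determinant vanishes somewhere on the circle. Then $(I-\beta F)^{-1}$ is not square integrable at the limit. But along solutions of (A4), $(I-\beta F)^{-1}=I+QF$ is bounded in $L^2$, because $X=QH$ is. Fatou's lemma excludes such a limit, and the degree argument applies.

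Statement ii follows from (A6), part A, and $\sum_k|X^n_k|^2\to\sum_k|X_k|^2+E|s_t|^2$.

Statement iii follows from steps 4 and 5 of part C with $q=0$.

For statement iv, (L1)–(L3) hold. Suppose that $s=0$, and take the outcome $(X,Y)$ with $\xi_i=0$. Covariances of $z_i$ with $u_i$ do not depend on $\xi_i$, so $u_{it}$ is orthogonal to $z_i^t$. In step 4 of lemma 1 we now have $r_i=0$, so $a_{it}$ lies in the closed span of $z_i^t$. ∎

### E. Proof of Proposition 3

We first check the geometry. The function $W$ decreases as $w$ moves along a circle about the origin toward the negative axis, and then along that axis toward zero. So $\Omega_\ell$ is connected. A Jordan curve in $\Omega_\ell$ encloses no point of $[1,\infty)$, and $W$ is subharmonic inside it. By the maximum principle, $\Omega_\ell$ is simply connected. Differentiation shows that $\min_{x>1}W(x)=\ell^*$, attained at $x=1+\sigma^{-2/3}$.

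The next lemma adapts the classical argument for the case of equality in Lindelöf's principle.

**LEMMA 2.** Let $g$ be bounded and analytic in the disk, with $g(0)=0$, $g'(0)>0$, $g/\zeta$ outer, and $1/(1-g)\in\mathcal H^2$. Suppose that $W(g)\le\ell$ and $g\notin\Omega_\ell$ almost everywhere on the circle. Then $g=g_\ell$.

*Proof.* The function $W(g)$ is a nonconstant sum of squared moduli of $\mathcal H^2$ functions, so $W(g)<\ell$ in the disk.

The potential $U(w)=\int\log|g-w|$ is harmonic on $\Omega_\ell$, and $U(0)=\log g'(0)$. Jensen's inequality gives, for $w\ne0$,

$$U(w)-\log|w|\ge\sum_{g(\zeta)=w}\log(1/|\zeta|)\ge0. \tag{A7}$$

Let $\chi$ be the local inverse of $g$ at zero. Near zero, $U(w)+\log|\chi(w)/w|$ is harmonic and nonnegative, and it vanishes at $w=0$. Hence it vanishes identically.

Since $\Omega_\ell$ is simply connected, $U$ has a harmonic conjugate there. Thus $\chi$ extends analytically to $\Omega_\ell$ with $|\chi(w)|=|w|e^{-U(w)}$. By (A7) and the maximum principle, $|\chi|<1$. By the identity theorem, $g(\chi(w))=w$. The preimage $\chi(w)$ exhausts the left side of (A7), so each point of $\Omega_\ell$ has exactly one preimage.

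Now $g$ is an open map into $\{W<\ell\}$, in which $\Omega_\ell$ is dense. So $g$ is one-to-one, and its image is simply connected and contains $\Omega_\ell$. If the image contained a real $x>1$, it would contain the whole circle $|w|=x$, and therefore the point $1$. This is impossible, so the image is $\Omega_\ell$. ∎

*Statement i.* Take any sentiment equilibrium, and let $f=1+\kappa\zeta X$ be the response of sales to $\epsilon$.

Both $\epsilon_t$ and $u_{it}$ are orthogonal to $(z_i^{t-1},r_i^\infty)$, so $a_{it}$ is too. Hence $a_i$ is a white noise. Its variance is $v=E\,a_{it}\epsilon_t=X(0)$, and $v>0$ because $E\,z_{it}a_{it}=E\,z_{it}\epsilon_t=1$. Let $P=\sum_{h\ge0}(E\,z_{i,t+h}a_{it})\zeta^h$. By Bessel's inequality $P\in\mathcal H^2$, and $P$ is the cross-spectral density of $z_i$ and $a_i$.

Write $a_{it}$ as a mean square limit of terms $\phi_k(L)z_{it}$ plus elements of the span of $r_i$, with $\phi_k$ polynomials. Project in turn on the spans of $\eta_i$, of $\epsilon$, and of $a_i$, each of which is orthogonal to $r_i$. This shows that $\phi_k\to\phi\equiv Y/\sigma$ in $\mathcal H^2$, that $X=\phi f$, and that $\phi P=v$. In particular $\phi$ is outer and $\phi(0)=v$.

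Put $g=\kappa\zeta\phi$ and $\ell=\kappa^2v$. Then

$$f=1/(1-g),\qquad \kappa g'(0)=\ell .$$

Because $a_i$ is white, $s$ and $\xi_i$ have spectral densities $S$ and $S_\xi$, and

$$v=|\phi|^2(|f|^2+\sigma^2)+S+S_\xi .$$

Computing $P$ from (7) gives $P=\bar\phi(|f|^2+\sigma^2)+\kappa\zeta S$. Multiply by $\phi$ and compare:

$$\ell-W(g)=\kappa^2gS=\kappa^2(S+S_\xi)\quad\text{almost everywhere}. \tag{A8}$$

Thus $W(g)\le\ell$, which makes $g$ bounded. Wherever $W(g)<\ell$, we have $S>0$ and $g=1+S_\xi/S\in[1,\infty)$. Lemma 2 gives $g=g_\ell$, and so $\ell=\kappa R(\ell)$. Formulas (8) follow.

Existence comes from proposition 1. For uniqueness it remains to show that $\ell/R(\ell)$ is strictly increasing. Let $\chi_\ell=g_\ell^{-1}$. The maximum principle applied to the subharmonic function $W(g_\ell(\zeta))/|\zeta|^2$ gives

$$W\le\ell|\chi_\ell|^2\quad\text{on }\Omega_\ell. \tag{A9}$$

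Let $\ell<\ell'$. A boundary point of $\Omega_\ell$ either has $W=\ell$ or lies in $(1,\infty)$. On approach to a point of the first kind, $\liminf|\chi_{\ell'}|^2\ge\ell/\ell'$ by (A9). On approach to one of the second kind, $|\chi_{\ell'}|\to1$. The analytic function $\chi_\ell/\chi_{\ell'}$ is therefore bounded by $\sqrt{\ell'/\ell}$ on $\Omega_\ell$. At the origin this says $R(\ell')/R(\ell)\le\sqrt{\ell'/\ell}$, which suffices.

*Statement ii.* By this monotonicity, $\kappa>\kappa^*$ if and only if $\ell>\ell^*$. If $\ell\le\ell^*$, no real $x\ge1$ has $W(x)<\ell$, and (A8) gives $S=S_\xi=0$.

Let $\ell>\ell^*$. The boundary of $\Omega_\ell$ is compact and semialgebraic, hence locally connected. By Carathéodory's theorem (Pommerenke 1992, theorem 2.1), $g$ extends continuously to the closed disk and maps the circle onto that boundary. So $S$ is continuous. The boundary contains a point $x>1$ with $W(x)<\ell$, and $S>0$ near its preimages.

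By symmetry $g$ is real on $[-1,1]$, so $g(\pm1)<1$. Near $\zeta=\pm1$ the boundary values therefore avoid $[1,\infty)$, and $S=0$ there.

Letting $w\to0$ in (A9) gives $(1+\sigma^2)R(\ell)^2\le\ell$, whence $\kappa^*>1$. For the upper bound, put $\vartheta=1/(1+\sigma^{2/3})$. On the image of the disk under $\vartheta\zeta/(1+\vartheta\zeta)$ we have $W<1+\sigma^{2/3}<\ell^*$. The Schwarz lemma gives $R(\ell^*)\ge\vartheta$, so $\kappa^*\le(1+\sigma^{2/3})^4$.

*Statement iii.* Suppose that the mean square distance tends to zero along a sequence of outcomes without sentiments. Let $f_n=1+\kappa\zeta X^n$, and let $\omega_n$ be the outer function with $|\omega_n|^2=\sigma^2+|f_n|^2$ and $\omega_n(0)>0$. The optimal forecast is proportional to the innovation in $z_i$. It equals $\phi_n(L)z_{it}$, where $\phi_n=1/[\omega_n(0)\omega_n]$ is outer. Its variance $v_n\le1$ satisfies

$$|\phi_n|^2(\sigma^2+|f_n|^2)=v_n=\phi_n(0). \tag{A10}$$

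Thus $|\phi_n|\le1/\sigma$ and $V$ is bounded. Also $X^n-\phi_nf_n\to0$ and $Y^n-\sigma\phi_n\to0$ in $\mathcal H^2$.

Conditions (L1)–(L4) hold with $\beta^n=\phi_n$ and $\Gamma^n=0$, since (L3) and (L4) hold exactly when $a_i$ is replaced by the optimal forecast. By lemma 1 and statement i, the outcomes converge to (8). In particular $\kappa^2v_n\to\ell>\ell^*$.

Put $g^n=\kappa\zeta\phi_n$. Then $(1-g^n)f_n\to1$ in $L^2$, with $f_n$ bounded in $L^2$. By (A10), $W(g^n)\to\ell$ in measure. Along a subsequence, the distributions of the boundary values of $g^n$ converge to a probability measure $\nu$ on $\{W=\ell\}$.

Let $U(w)=\int\log|w'-w|\,d\nu(w')$. It has three properties.

- It is harmonic on all of $\{W<\ell\}$.
- It satisfies $U(w)\ge\log|w|$, by Jensen's inequality and upper semicontinuity of the logarithm.
- It satisfies $U(0)=\lim\log(\kappa v_n)=\log R(\ell)$. This is because $\phi_n$ is outer and, by (A10), $\log|g^n|$ is bounded in $L^2$ and hence uniformly integrable.

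The function $U(w)+\log|\chi_\ell(w)/w|$ is then harmonic on $\Omega_\ell$, has nonnegative lower limits at the boundary, and vanishes at zero. So it vanishes identically, and $U(w)-\log|w|=-\log|\chi_\ell(w)|$ on $\Omega_\ell$.

Choose $x>1$ with $W(x)<\ell$. Near $x$, the function $U(w)-\log|w|$ is harmonic and nonnegative. It is positive at points of $\Omega_\ell$, and it is zero at $x$ because $x$ is a boundary point of $\Omega_\ell$. This contradicts the minimum principle.

*Statement iv.* Suppose that economies converging uniformly to (7) have fundamental equilibria $(X^n,Y^n)$. By (A1), these are bounded. Let $\tilde z_i$ be the signal in the $n$th economy, and let $z_i$ be the signal that the same $(X^n,Y^n)$ generates in (7). Then $\tilde z_{it}-z_{it}\to0$ and $a_{it}-E[\epsilon_t\mid\tilde z_i^t]\to0$ in mean square.

The optimal forecast of $\epsilon_t$ from either signal is a white noise with variance at most one. For large $n$, both optimal filters are therefore bounded by $2/\sigma$. Applying either filter to the other signal changes its output by $o(1)$. Hence the two minimal mean square errors differ by $o(1)$, and Pythagoras's theorem gives $E[\epsilon_t\mid\tilde z_i^t]-E[\epsilon_t\mid z_i^t]\to0$. This contradicts statement iii. ∎
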